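# The Benefit of Nonlinear Representations for Linear Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask representation learning is commonly illustrated on half-spaces with isotropic inputs. Since these tasks are linear, the shared features are taken to be linear too. We determine how much this choice can lose. Any $K$ features, however nonlinear, can be replaced by $r$ linear features at the price of a constant factor in the error and an additive $O(K/r)$, simultaneously for all half-spaces. Analogous bounds hold for kernel representations and for Lipschitz predictors. The additive term is necessary. Among environments in which $K$ nonlinear features have error at most $K/n$, the worst-case risk of the best subspace method with $n$ examples per task is $(K/n)^{K/(2K-1)}$, up to logarithmic factors. For $K\ge\ln n$ it is $\sqrt{K/n}$, up to universal constants.

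## 1 Introduction

When many related tasks must be learned from few examples each, a shared feature map can store what they have in common. Maurer, Pontil and Romera-Paredes (2016) bound the excess risk of this method for very general classes of feature maps. They trace its advantage to *specific* features, which are active on few inputs, and they suggest deep networks and kernels as sources of such features. Their rigorous comparison with independent learning, however, uses linear features. Its tasks are noiseless half-spaces with isotropic inputs, and its representations are projections onto subspaces.

Could a nonlinear feature map do better on such tasks, and by how much?

If a feature map must represent the tasks exactly, then it cannot do better: the normal vectors must lie in a subspace of the same dimension. We show that this conclusion fails as soon as an exponentially small error is allowed, and that there is a universal limit to how badly it fails.

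### 1.1 Previous Work

The bounds of Baxter (2000), Maurer et al. (2016) and Tripuraneni et al. (2020) compare a learned representation with the best one in its own class. Aliakbarpour et al. (2024) study half-spaces over linear representations with very small samples, and Cai et al. (2026) give sharp rates for estimating a shared subspace. These results concern estimation within a class. Our question concerns the gap between two classes.

The power of arbitrary embeddings has been studied through sign rank and its approximate variants (Ben-David et al., 2002; Kamath et al., 2020; Bindua et al., 2026). The closest result known to us is Theorem 22 of Kamath et al. (2020). In our language it says that $m$ orthonormal tasks require $\Omega(m)$ features. We know of no earlier comparison between linear and nonlinear features for general families of half-spaces.

Several of our tools are borrowed. Exchanging the roles of inputs and hypotheses is the duality of Assouad (1983). We count edges of the cube as Haussler et al. (1994) do, and we choose subspaces by maximizing a volume, as in the construction of Auerbach bases. Our separating example rests on the separability of slightly noisy labels, studied by Candès and Sur (2020) and Kuchelmeister (2024) following Cover (1965). We take the use of conic integral geometry from the first two of these works.

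### 1.2 Our Contributions

First, we prove that every representation can be linearized. The bound holds task by task, does not involve the input dimension, and requires no regularity of the feature map.

Second, we determine the price of linear features in learning-to-learn. A method that learns only a subspace matches, up to a constant factor and an additive $O(1/n)$, the guarantee of Maurer et al. (2016) for *every* class of feature maps with linear predictors. It cannot match the fast rate $K/n$, and we find the optimal exponent for each $K$.

### 1.3 Organization

Section 2 states the approximation results and Section 3 applies them to learning-to-learn. Section 4 contains the proofs of the main theorems, and Section 5 lists open questions.

## 2 Linear and Nonlinear Representations of Half-spaces

Let $X$ be standard Gaussian in $\mathbb R^d$. A task is a unit vector $u$, with label $Y_u=\operatorname{sgn}\langle u,X\rangle$. Labels depend only on $X/\|X\|$, so these are the tasks of Maurer et al. (2016), and feature maps on the sphere are a special case of ours. We write
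$$\operatorname{err}(u,v)=\Pr\{Y_u\ne Y_v\}=\tfrac1\pi\arccos\langle u,v\rangle .$$
An *environment* $\eta$ is any probability measure on the unit sphere. It need not be supported on a subspace. The letters $c,C$ denote positive universal constants which may change between occurrences, and $\mathbf e_j$ denotes a standard basis vector.

A linear representation of rank $r$ carries the same information as the projection $P_MX$ onto some $r$-dimensional subspace $M$. Given $P_MX$, the variable $\langle u,X\rangle$ is Gaussian with mean $\langle P_Mu,X\rangle$, so the sign of this mean is the best prediction of $Y_u$. The least error of any function of $P_MX$ is therefore
$$\tfrac1\pi\arcsin\operatorname{dist}(u,M)\in\Big[\tfrac1\pi\operatorname{dist}(u,M),\ \tfrac12\operatorname{dist}(u,M)\Big].\tag{1}$$
Accordingly, we measure the quality of $r$ linear features by
$$\lambda_r(\eta)=\min_{\dim M\le r}\mathbb E_{u\sim\eta}\operatorname{dist}(u,M).$$

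A general *model* consists of a measurable feature map $h$, a class $\mathcal F$ of task-specific predictors, and a loss $\ell$. Its errors on a task and on an environment are
$$\varepsilon_h(u)=\inf_{f\in\mathcal F}\mathbb E\,\ell\big(Y_uf(h(X))\big),\qquad \varepsilon_h(\eta)=\mathbb E_{u\sim\eta}\,\varepsilon_h(u).$$
Let $\xi(t)=\min\{1,(1-t)_+\}$ be the truncated hinge loss. We consider three types of model, each with a complexity $\kappa$ that we assume positive and finite.

| Type | Values of $h$ | Predictors $\mathcal F$ | Loss $\ell(t)$ | Complexity $\kappa$ |
|---|---|---|---|---|
| A | $\mathbb R^K$ | all linear functionals | $1\{t\le0\}$ | $K$ |
| B | a separable Hilbert space | linear, of norm at most $B$ | $\xi(t)$ | $B^2\,\mathbb E\lVert h(X)\rVert^2$ |
| C | $\mathbb R^K$ | any $L$-Lipschitz functions | $\xi(t)$ | $K\,\mathbb E\ln(e+4L\lVert h(X)\rVert)$ |

In type B, $\mathbb E\|h(X)\|^2$ is the quantity by which Maurer et al. (2016) measure specificity.

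### 2.1 Bounding the Error of Linear Features

**Theorem 1.** *For every model of type A, B or C and every integer $r\ge1$ there is a subspace $M$ with $\dim M\le r$ such that, for all unit vectors $u$,*
$$\operatorname{dist}(u,M)\le C\Big(\varepsilon_h(u)+\frac\kappa r\Big).$$
*In particular, $\lambda_r(\eta)\le C(\varepsilon_h(\eta)+\kappa/r)$ for every environment.*

Remarks:

1. The subspace does not depend on the environment. The complexity of the class from which $h$ was chosen plays no role.

2. For type B the term $\kappa/r$ is necessary even at zero error. Let $m=2r$ and $1/m\le\delta\le1$. Let $\eta$ be uniform on the tasks $u_j\propto\mathbf e_0+\delta\mathbf e_j$, $1\le j\le m$. Put $h_0=\operatorname{sgn}X_0$ and $h_j=Y_{u_j}-h_0$. For $j\ge1$ the feature $h_j$ is specific, since it is nonzero with probability at most $\delta/\pi$. The predictor $h_0+h_j$ has zero loss, so with $B=\sqrt2$ we get $\varepsilon_h(\eta)=0$ and $\kappa\le5m\delta$. On the other hand, every subspace $M'\subseteq\mathbb R^m$ and every set $J$ of indices satisfy
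$$\sum_{j\in J}\operatorname{dist}(\mathbf e_j,M')\ge\sum_{j\in J}\operatorname{dist}(\mathbf e_j,M')^2\ge|J|-\dim M'.\tag{2}$$
Projecting onto the last $m$ coordinates gives $\lambda_r(\eta)\ge\delta/3\ge\kappa/(30r)$.

### 2.2 Bounding the Error for Accurate Representations

In type A, a very small error forces the tasks closer to a subspace than Theorem 1 predicts.

**Theorem 2.** *For every model of type A, every integer $r\ge K$ and every $\theta\in(0,1]$ there is a subspace $M$ with $\dim M\le r$ such that, for all unit vectors $u$,*
$$\operatorname{dist}(u,M)\le C\sqrt K\Big(\frac{\theta K}{r}+\theta^{1-K}\varepsilon_h(u)\Big).$$
*In particular, if $\varepsilon_h(\eta)\le\varepsilon\le K/r$, then*
$$\lambda_r(\eta)\le C\sqrt K\,\varepsilon^{1/K}(K/r)^{1-1/K}.\tag{3}$$

With $\varepsilon=0$ and $r=K$ we recover the fact that exact representation requires a subspace. The next result shows that the exponents in (3) are optimal.

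**Theorem 3.** *There is a universal constant $C_1$ with the following property. For all integers $m\ge K\ge2$ and all $\theta\in(0,1]$ there are an environment $\eta$, uniform on $m$ tasks in $\mathbb R^{K+m}$, and a model of type A with $K$ features, such that*
$$\varepsilon_h(\eta)\le\frac{\big(C_1\theta\ln^2(e/\theta)\big)^K}{m}\qquad\text{and}\qquad\lambda_r(\eta)\ge\frac{\theta K}{17m}\quad\text{for all }r\le m/2.$$

Take $\theta$ to be a small constant. Then $K$ nonlinear features have error at most $2^{-K}/m$, while $m/2$ linear features have error at least $cK/m$ with any predictors whatsoever.

### 2.3 Comparison to Previous Bounds

For $m$ orthonormal tasks, (2) gives $\lambda_{\lfloor m/2\rfloor}\ge1/2$. Theorem 1 then yields $K=\Omega(m)$ whenever the error is below a universal constant. This recovers the bound of Kamath et al. (2020) in that range of errors, although theirs extends to all errors below $1/2$. Theorem 1 applies to arbitrary geometry of the tasks and at every scale of error, with no logarithmic loss.

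## 3 Learning to Learn with Subspaces

A *subspace method* consists of a nonzero subspace $M$, of any dimension, and a possibly randomized algorithm. The algorithm receives $n$ examples $(P_MX_i,Y_i)$ from a task and returns a unit vector $\hat v\in M$. As in Maurer et al. (2016), it is required to be *orthogonally equivariant*: applying an orthogonal map of $M$ to the inputs applies the same map to the law of the output. Knowledge of the environment thus cannot single out directions within $M$.

The risk of the method is $\mathbb E_{u\sim\eta}\mathbb E\operatorname{err}(u,\hat v)$. Let $R_n(\eta)$ be the infimum of this risk over all subspace methods.

**Theorem 4.** *There is a procedure which receives $n\ge2$ examples from each of $T$ tasks drawn independently from $\eta$, and returns a subspace method with expected risk at most*
$$C\min_{r\ge1}\Big(\lambda_r(\eta)+\frac rn+\frac{rd\ln(3n)}T\Big).\tag{4}$$
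*If $T\ge nd\ln(3n)$, then, simultaneously for all models of types A, B and C, this expected risk is at most*
$$C\Big(\varepsilon_h(\eta)+\sqrt{\frac\kappa n}+\frac1n\Big).\tag{5}$$

Inequality (4) follows from standard model selection, and we make no claim of computational efficiency. The new content is (5).

Compare it with Theorem 2(i) of Maurer et al. (2016), applied to any class $\mathcal H$ of feature maps with linear predictors of norm at most $B$. Even as $T\to\infty$, their bound on the risk retains terms of order
$$\inf_{h\in\mathcal H}\varepsilon_h(\eta)+B\sup_{h\in\mathcal H}\sqrt{\mathbb E\|h(X)\|^2/n}.$$
By (5), subspace learning attains this up to a constant factor and $O(1/n)$. It does so without knowing $\mathcal H$, from a number of tasks that does not depend on $\mathcal H$. The constant factor also multiplies the approximation error.

### 3.1 The Price of Linear Features

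Suppose that a model of type A has $\varepsilon_h(\eta)\le K/n$. By the usual VC bounds, empirical risk minimization on its features learns a new task with risk $O((K/n)\ln(en/K))$. Let $W(K,n)$ be the supremum of $R_n(\eta)$ over all dimensions $d$ and all environments that admit such a model.

**Theorem 5.** *For $2\le K\le n$,*
$$\frac{c}{\big(1+K^{-1}\ln(n/K)\big)^2}\Big(\frac Kn\Big)^{\frac K{2K-1}}\le W(K,n)\le C\min\Big\{\sqrt K\Big(\frac Kn\Big)^{\frac K{2K-1}},\ \sqrt{\frac Kn}\Big\}.$$
*The environment giving the lower bound has $\varepsilon_h(\eta)\le4^{-K}/(2n)$.*

Remarks:

1. The two sides differ by at most a power of $\ln(en/K)$. The exponent is $2/3$ for two features and $3/5$ for three, and it decreases to $1/2$.

2. For $K\ge\ln n$ the two sides agree up to constants, and $W(K,n)\asymp\sqrt{K/n}$.

3. The gain is realized by an ordinary equivariant algorithm. In the environment of the lower bound, $n+1$ examples are linearly separable in the features $h$ except with probability $4^{-K}$. On a separable sample, the hard-margin support vector machine through the origin is determined by at most $K$ examples. By the leave-one-out argument its risk is at most $K/(n+1)+4^{-K}$. For $K\ge\ln n$ this is $O(K/n)$, while every subspace method has risk $\Omega(\sqrt{K/n})$, even one chosen with full knowledge of $\eta$.

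### 3.2 The Role of the Input Distribution

A linear change of variables extends the approximation results to centered Gaussian inputs with any covariance. Some assumption on the inputs is nevertheless needed.

**Proposition 6.** *There are an input distribution and $m=\lfloor e^{cK}\rfloor$ half-space tasks which $K$ features represent with zero error, but of which any $r$ linear features with linear predictors solve at most $r$ with error below $1/(3\pi)$.*

**Proof.** By the standard packing bound there are unit vectors $v_1,\dots,v_m\in\mathbb R^K$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. Let $a\in\mathbb R^K$ and $G_1,\dots,G_m\in\mathbb R$ be independent standard Gaussians. Put $Y_j=\operatorname{sgn}\langle v_j,a\rangle$, and take the input $X=(Y_j/G_j^2)_j$ and the tasks $\mathbf e_j$. For each sign pattern of $X$, let $h(X)$ be a fixed value of $a$ producing that pattern. This map has zero error.

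Consider a predictor $w\ne0$, normalized so that $\sum_i|w_i|^{1/2}=1$. Let $S_+$ and $S_-$ be the sums of $|w_i|^{1/2}$ over the indices with $w_iY_iY_j>0$ and $w_iY_iY_j<0$, respectively. The law of $1/G_i^2$ is $\frac12$-stable. So, given $a$, the margin $Y_j\langle w,X\rangle$ is distributed as $S_+^2/G^2-S_-^2/G'^2$, with $G,G'$ independent standard Gaussians. It is negative with probability $\frac2\pi\arctan(S_-/S_+)\ge\frac2\pi S_-$.

For $i\ne j$, the product $Y_iY_j$ takes each sign with probability at least $1/3$. Hence $\mathbb ES_-\ge(1-|w_j|^{1/2})/3$. An error below $1/(3\pi)$ on task $j$ therefore forces $|w_j|^{1/2}>1/2$, and so $|w_j|>\sum_{i\ne j}|w_i|$. By diagonal dominance, such vectors for distinct tasks are linearly independent. ∎

## 4 Proofs of the Main Theorems

For unit vectors $u_1,\dots,u_m$, the *height* $\delta_j$ is the distance of $u_j$ from the span of the others.

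### 4.1 Tools

Besides standard concentration, covering and contraction inequalities, we use the following published results. An *edge* of $\{-1,1\}^m$ is a pair of points that differ in one coordinate.

**Theorem 7** (Haussler et al., 1994). *A set $G\subseteq\{-1,1\}^m$ of VC dimension at most $s$ contains at most $s|G|$ edges.*

**Theorem 8** (Warren, 1968). *If $n\ge q$, then $n$ polynomials of degree at most two in $q$ real variables realize at most $(8en/q)^q$ sign patterns in $\{-1,1\}^n$.*

**Theorem 9** (Schneider, 2022, Theorem 4.3.5; McCoy and Tropp, 2014, Proposition 4.6). *Let $\mathcal C\subseteq\mathbb R^m$ be a closed convex cone which is not a subspace, with intrinsic volumes $\nu_i\ge0$ and metric projection $\Pi_{\mathcal C}$. A uniformly random subspace of codimension $k$ contains a nonzero point of $\mathcal C$ with probability $2(\nu_{k+1}+\nu_{k+3}+\cdots)$. For a standard Gaussian vector $g$ and $w>0$,*
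$$\sum_i\nu_iw^i=\mathbb E\exp\Big(\tfrac12(1-w^{-2})\|\Pi_{\mathcal C}g\|^2\Big).$$

The next lemma turns a bound on heights into a subspace.

**Lemma 10.** *Let $\rho$ be a real function on the unit sphere with $\inf\rho>0$. Suppose that no $r+1$ unit vectors have $\delta_j\ge\rho(u_j)$ for all $j$. Then some subspace $M$ of dimension at most $r$ satisfies $\operatorname{dist}(u,M)\le2\rho(u)$ for all unit $u$.*

**Proof.** We may assume $r<d$. Let $V\in(0,\infty)$ be the supremum of the volumes of parallelepipeds spanned by $r$ vectors of the form $u/\rho(u)$. Choose $r$ such vectors with volume at least $V/2$, and let $M$ be their span.

If $\operatorname{dist}(u,M)>2\rho(u)$, then adding $u/\rho(u)$ gives $r+1$ vectors with volume greater than $V$. Every $r$ of them have volume at most $V$. So each is at distance greater than $1$ from the span of the others, contrary to the hypothesis. ∎

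### 4.2 Proof of the Linearization Bound

We fix $m$ tasks and try to predict the label of one task from the labels of the others at the same input. By (1), this is hard when the heights are large. We show that it is easy when the tasks share a good representation.

**Lemma 11.** *Let $D:\{-1,1\}^m\to[\frac12,\infty)$ change by at most $1$ along each edge. Suppose that $\{D\le k\}$ has VC dimension at most $8k$ for every $k>0$. Then any unit vectors $u_1,\dots,u_m$ satisfy*
$$\sum_j\delta_j\le96\pi\,\mathbb E\,D(Y_{u_1},\dots,Y_{u_m}).$$

**Proof.** Let $p$ be the law of the label vector. The best prediction of its $j$-th coordinate from the others has error $\sum\min\{p(y),p(y')\}$, where the sum runs over edges $\{y,y'\}$ in direction $j$. The other coordinates are functions of the projection of $X$ onto the span of the other tasks. By (1), this error is at least $\delta_j/\pi$. Hence
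$$\frac1\pi\sum_j\delta_j\le\sum_{\text{edges}}\min\{p(y),p(y')\}=\int_0^\infty\#\{\text{edges in }\{p>t\}\}\,dt.\tag{6}$$

Let $G$ be any subset of the cube. Assign to each of its edges the integer $i$ with $2^{i-1}<\max\{D(y),D(y')\}\le2^i$. Since $D\ge1/2$, the smaller value is at least a third of the larger. Both endpoints therefore lie in
$$G_i=\{y\in G:2^i/6<D(y)\le2^i\}.$$
By Theorem 7, the number of edges in $G$ is at most
$$\sum_i8\cdot2^i|G_i|\le8\sum_{y\in G}\ \sum_{i:\,2^i<6D(y)}2^i\le96\sum_{y\in G}D(y).$$
Substitution in (6) completes the proof. ∎

**Lemma 12.** *There is a universal constant $C_0$ such that every model and all unit vectors $u_1,\dots,u_m$ satisfy*
$$\sum_j\delta_j\le C_0\Big(\kappa+\sum_j\varepsilon_h(u_j)\Big).$$

**Proof.** Fix $f_1,\dots,f_m\in\mathcal F$ and put
$$D(y)=\inf_z\Big[\sum_j\ell(y_jf_j(z))+\Omega(z)\Big].$$
Here $z$ ranges over the feature space, and $\Omega(z)$ is $5K$ in type A, $B^2\|z\|^2$ in type B, and $K\ln(e+4L\|z\|)$ in type C.

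Since $0\le\ell\le1$, the function $D$ changes by at most $1$ along an edge. In types A and C we have $D\ge1$. In type B we have $D\ge\inf_{t\ge0}(1-t+t^2)=3/4$.

Suppose that $\{D\le k\}$ shatters a set $J$ of $s$ coordinates, and let $k'>k$. For every $\sigma\in\{-1,1\}^J$ there is then a $z$ with
$$\sum_{j\in J}\ell(\sigma_jf_j(z))+\Omega(z)\le k'.\tag{7}$$
We show that $s\le8k'$.

*Type B.* The function $\psi(t)=(\xi(-t)-\xi(t))/2$ is $\frac12$-Lipschitz, and $\xi(\sigma t)\ge\frac12-\sigma\psi(t)$ for $\sigma=\pm1$. Averaging (7) over $\sigma$ and using the contraction inequality for Rademacher averages gives
$$k'\ge\frac s2-\mathbb E_\sigma\sup_{B\|z\|\le\sqrt{k'}}\sum_{j\in J}\sigma_j\psi(f_j(z))\ge\frac s2-\frac{\sqrt{k's}}2 .$$
Thus $s\le4k'$.

*Types A and C.* Suppose that $s>8k'$, and put $\operatorname{sgn}0=1$.

In type A, each $\sigma$ is within Hamming distance $k'$ of a pattern $(\operatorname{sgn}f_j(z))_{j\in J}$. By Sauer's lemma there are at most $(es/K)^K$ such patterns. This is less than $e^{s/8}$, because $s>8k'\ge40K$.

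In type C, the points $z$ in (7) lie in the ball whose radius $R$ satisfies $(e+4LR)^K=e^{k'}$. This ball has a $1/(2L)$-net of at most $(1+4LR)^K<e^{s/8}$ points. Let $z'$ be the net point nearest to $z$. If $\operatorname{sgn}f_j(z')\ne\sigma_j$, then $\xi(\sigma_jf_j(z))\ge1/2$. So $\sigma$ is within Hamming distance $2k'$ of the pattern of $z'$.

In both cases $\{-1,1\}^J$ is covered by fewer than $e^{s/8}$ Hamming balls of radius $s/4$. By Hoeffding's inequality each ball has at most $2^se^{-s/8}$ points, which is a contradiction.

Letting $k'\downarrow k$ shows that Lemma 11 applies. The choice $z=h(X)$ bounds $\mathbb ED$ by $5\kappa+\sum_j\mathbb E\,\ell(Y_{u_j}f_j(h(X)))$. Now take the infimum over the $f_j$. ∎

**Proof of Theorem 1.** Put $\rho(u)=C_0(\varepsilon_h(u)+\kappa/r)$. If $r+1$ vectors had $\delta_j\ge\rho(u_j)$ for all $j$, summing these inequalities would contradict Lemma 12. Apply Lemma 10. ∎

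### 4.3 Proof of the Bound for Accurate Representations

We first locate the tasks near a subspace of dimension $K$. We then shrink the inputs along this subspace, which magnifies the remaining differences between the tasks, and apply Theorem 1.

**Proof of Theorem 2.** *Step 1.* Put $\rho(u)=C_2\sqrt K(\theta+\theta^{1-K}\varepsilon_h(u))$, where $C_2$ is a universal constant so large that
$$(C_2\sqrt K)^K\ge(K+1)\big(2\pi e(K+1)\big)^{(K+1)/2}\quad\text{for all }K\ge1.$$
Suppose that $u_1,\dots,u_{K+1}$ have $\delta_j\ge\rho(u_j)$ for all $j$. Order them so that $\varepsilon_h(u_1)$ is the largest error.

Any $K+1$ linear functionals on $\mathbb R^K$ satisfy a nontrivial relation $\sum_j\alpha_jf_j=0$. Choose signs $\sigma_j$ with $\sigma_j\alpha_j\ge0$. No $z$ has $\sigma_jf_j(z)>0$ for all $j$. So at least one predictor errs whenever the label vector equals $\sigma$.

We bound the probability of this event for an arbitrary $\sigma$. The vector $g=(\langle u_j,X\rangle)_j$ has density
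$$(2\pi)^{-(K+1)/2}V^{-1}e^{-g^\top Ag/2},$$
where $A$ is the inverse Gram matrix of the $u_j$ and $V\le\delta_{K+1}$ is the volume they span. Since $A$ is positive definite with $A_{jj}=\delta_j^{-2}$, we have $g^\top Ag\le(\sum_j|g_j|/\delta_j)^2$. This is at most $K+1$ on the box $0<\sigma_jg_j<\delta_j/\sqrt{K+1}$. Integrating over the box and taking the infimum over the predictors gives
$$(K+1)\,\varepsilon_h(u_1)\ge\big(2\pi e(K+1)\big)^{-(K+1)/2}\prod_{j\le K}\delta_j\ge(K+1)\big(\theta^K+\varepsilon_h(u_1)\big).$$
This is impossible. By Lemma 10 there is a subspace $M_0$ of dimension at most $K$ with
$$\operatorname{dist}(u,M_0)\le2C_2\sqrt K\big(\theta+\theta^{1-K}\varepsilon_h(u)\big)\quad\text{for all unit }u.\tag{8}$$
This proves the first assertion when $r<2K$.

*Step 2.* Let $r\ge2K$. Put $S=\theta P_{M_0}+(I-P_{M_0})$ and $h'(x)=h(Sx)$. The density of $SX$ is at most $\theta^{-K}$ times that of $X$, and $\langle Su,X\rangle=\langle u,SX\rangle$. Therefore
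$$\varepsilon_{h'}(Su/\|Su\|)\le\theta^{-K}\varepsilon_h(u).$$
Apply Theorem 1 to $h'$ with dimension $r-K\ge r/2$, obtaining a subspace $M_1$, and put $M=M_0+M_1$. Since $u-Su\in M_0$,
$$\operatorname{dist}(u,M)\le\operatorname{dist}(Su,M_1)\le C\|Su\|\Big(\frac Kr+\theta^{-K}\varepsilon_h(u)\Big).$$
If $\varepsilon_h(u)\le\theta^K$, then (8) gives $\|Su\|\le\theta+\operatorname{dist}(u,M_0)\le C\sqrt K\theta$, and the assertion follows. If $\varepsilon_h(u)>\theta^K$, it follows directly from (8).

To obtain (3), average over $\eta$ and take $\theta=(\varepsilon r/K)^{1/K}$, or let $\theta\to0$ if $\varepsilon=0$. ∎

### 4.4 Proof of the Separation

We perturb $m$ random tasks in $\mathbb R^K$, each in its own new direction. A linear representation needs a new dimension for each perturbation. A nonlinear one can usually correct all the affected labels by moving the input within $\mathbb R^K$.

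**Proof of Theorem 3.** *Construction.* Let $\delta=\theta K/m\le1$, and let $v_1,\dots,v_m$ be independent standard Gaussian vectors in $\mathbb R^K$. Let $u_j$ be the unit vector in the direction $(v_j,\delta\sqrt K\mathbf e_j)$. For $X=(a,\zeta)\in\mathbb R^K\times\mathbb R^m$ the labels are
$$Y_j=\operatorname{sgn}\big(\langle v_j,a\rangle+\delta\sqrt K\zeta_j\big).$$
Call $y\in\{-1,1\}^m$ *separable* if some $z$ has $y_j\langle v_j,z\rangle>0$ for all $j$, and fix one such $z(y)$. Put $h(X)=z(Y)$ if $Y$ is separable, and $h(X)=a/\|a\|$ otherwise. Task $j$ uses the predictor $\langle v_j,\cdot\rangle$. Let $N$ be the number of tasks that are predicted wrongly at $X$. We bound $\mathbb EN$, averaging over the $v_j$ as well as $X$.

*Reduction to a cone.* Condition on $a$ and put $\tau=\delta\sqrt K/\|a\|$. Write the component of $Y_jv_j$ along $a$ as $t_j/\sqrt{1+\tau^2}$. By a rotation of the Gaussian pair $(\langle v_j,a\rangle/\|a\|,\zeta_j)$, the $t_j$ are independent copies of $|G|+\tau G'$, where $G,G'$ are independent standard Gaussians. In particular, $\Pr\{t_j\le0\}=\frac1\pi\arctan\tau\le\tau$. The components of the $Y_jv_j$ orthogonal to $a$ form a standard Gaussian $(K-1)\times m$ matrix $Z$, independent of $t$. Moreover,
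$$N=1\{Y\text{ is not separable}\}\sum_j1\{t_j\le0\}.$$

If $Y$ is not separable, then the origin lies in the convex hull of the $Y_jv_j$. So $\ker Z$ contains a nonzero point of the cone
$$\mathcal C=\{\alpha\in\mathbb R_+^m:\langle\alpha,t\rangle\le0\}.$$
This is impossible if $\mathcal C=\{0\}$, and otherwise $\mathcal C$ is not a subspace.

Fix $w\ge1$ and put $\beta=1/(w\tau)$. The polar cone of $\mathcal C$ contains $\beta t-\mathbb R_+^m$. Since $\|\Pi_{\mathcal C}g\|$ is the distance from $g$ to the polar cone, it is at most $\|(g-\beta t)_+\|$. Theorem 9 with $k=K-1$ now gives
$$\Pr\{Y\text{ is not separable}\mid a,t\}\le2w^{-K}\,\mathbb E_g\prod_jU_j,\qquad U_j=\exp\Big(\tfrac12(1-w^{-2})(g_j-\beta t_j)_+^2\Big).\tag{9}$$

*A one-dimensional estimate.* The variable $(g_j-\beta t_j)/\sqrt{1+w^{-2}}$ is distributed as $G'-\beta'|G|$, where $\beta'\ge\beta/\sqrt2$. The density of $\beta'|G|$ is at most $2w\tau$. Hence the density of $G'-\beta'|G|$ at $x>0$ is at most
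$$2w\tau\Pr\{G'>x\}\le2w\tau\,\frac{e^{-x^2/2}}{1+x}.$$
Since $(1-w^{-2})(1+w^{-2})=1-w^{-4}$, it follows that
$$\mathbb E[U_j-1\mid a]\le2w\tau\int_0^\infty\frac{e^{-x^2/(2w^4)}}{1+x}\,dx\le4w\tau\ln(ew).$$
Put $b=5w\tau\ln(ew)$. As $U_j\ge1$, we have $\mathbb E[U_j\mid a]\le1+b$ and $\mathbb E[1\{t_j\le0\}U_j\mid a]\le b$. By (9) and independence,
$$\mathbb E[N\mid a]\le2w^{-K}mb(1+b)^{m-1}\le2w^{-K}e^{2mb}.$$

*Integration over $a$.* Put $R=\|a\|/\sqrt K$ and $\phi=\theta/R$, so that $m\tau=K\phi$. If $\phi\le1$, take $w=1/(\phi\ln(e/\phi))\in[1,1/\phi]$. Then $mb\le5K$, and
$$\mathbb E[N\mid a]\le\big(C\phi\ln(e/\phi)\big)^K.$$
If $\phi>1$, we use $\mathbb E[N\mid a]\le m\tau=K\phi$.

The density of $R$ at $x$ is at most $C^Kx^{K-1}$, and $\phi\ln(e/\phi)$ increases on $(0,1]$. Treating the ranges $R\ge1$, $\theta\le R<1$ and $R<\theta$ separately, and using $K\ge2$, we obtain
$$\mathbb EN\le\big(C\theta\ln(e/\theta)\big)^K\Big(1+\int_\theta^1\frac{dx}x\Big)+C^KK\theta\int_0^\theta x^{K-2}dx\le\big(C\theta\ln^2(e/\theta)\big)^K.$$

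*Choice of the tasks.* By Markov's inequality, $\mathbb E[N\mid v_1,\dots,v_m]\le2\mathbb EN$ with probability at least $1/2$. Each $j$ has $\|v_j\|^2>16K$ with probability at most $1/16$. So, with probability at least $3/4$, the set $J=\{j:\|v_j\|^2\le16K\}$ has at least $3m/4$ elements. Fix vectors $v_j$ with both properties. The first gives the bound on $\varepsilon_h(\eta)$.

Let $\dim M\le m/2$, and let $M'$ be the projection of $M$ onto the last $m$ coordinates. For $j\in J$ we have $\operatorname{dist}(u_j,M)\ge\delta\operatorname{dist}(\mathbf e_j,M')/\sqrt{17}$. By (2), the average of $\operatorname{dist}(u_j,M)$ over all $j$ is at least $\delta/(4\sqrt{17})\ge\delta/17$. ∎

### 4.5 Proofs of the Bounds for Learning-to-learn

The following lemma adapts standard arguments for learning under a fixed distribution (Benedek and Itai, 1991; Long, 1995) to targets that lie outside the subspace.

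**Lemma 13.** *Let $\dim M=k\ge1$.*

*(i) Some equivariant algorithm on $M$ has $\mathbb E\operatorname{err}(u,\hat v)\le C(\operatorname{dist}(u,M)+k/n)$ for every unit $u$.*

*(ii) Every equivariant algorithm on $M$ has $\mathbb E\operatorname{err}(u,\hat v)\ge c\min\{1,(k-1)/n\}$ for every unit $u$.*

**Proof.** (i) Put $\alpha=k/n$. We may assume $\alpha\le1$. Take a maximal $\alpha$-separated subset of the unit sphere of $M$ in the metric $\operatorname{err}$, and apply a uniformly random orthogonal map of $M$ to it. Return a member with least empirical error, breaking ties uniformly. This algorithm is equivariant.

Condition on the net. It contains a point $v_0$ with $\operatorname{err}(u,v_0)\le\operatorname{dist}(u,M)+\alpha$. By a volume comparison, for $s\ge\alpha$ at most $(Cs/\alpha)^k$ of its points have error at most $2s$.

If the output has error in $(s,2s]$, then either $v_0$ has empirical error at least $s/2$, or some net point with error in $(s,2s]$ has empirical error at most $s/2$. Let $s_0$ be a sufficiently large constant multiple of $\operatorname{dist}(u,M)+\alpha$. For $s\ge s_0$, Chernoff's bounds and the identity $ns=ks/\alpha$ give
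$$\Pr\{s<\operatorname{err}(u,\hat v)\le2s\}\le e^{-ns/12}+(Cs/\alpha)^ke^{-ns/8}\le2e^{-ns/12}.$$
Summing over $s=2^is_0$, and using $ns_0\ge1$, bounds the expected error by $Cs_0$.

(ii) Let $q=k-1\ge1$ and $n'=\max\{n,q\}$. Write $u=\gamma v+u^\perp$, where $\gamma\in[0,1]$, $v$ is a unit vector in $M$, and $u^\perp\perp M$. By equivariance, the expected error is unchanged if $v$ is drawn uniformly from the sphere of $M$.

Condition on the full inputs $X_1,\dots,X_n$ and on the randomness of the algorithm. The labels are signs of $n$ affine functions of $v$. In stereographic coordinates they are signs of quadratic polynomials in $q$ variables. By Theorem 8 the output takes, almost surely, one of at most $(8en'/q)^q$ values.

A cap of Euclidean radius $s$ has measure at most $(Cs)^q$. So $\|\hat v-v\|\ge cq/n'$ with probability at least $1/2$. Finally, $\langle u,\hat v\rangle=\gamma\langle v,\hat v\rangle$ implies $\operatorname{err}(u,\hat v)\ge\min\{\frac12,\operatorname{err}(v,\hat v)\}$. ∎

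**Proof of Theorem 4.** For each $1\le k\le d$, take a $1/n$-net in operator norm within the set of $d\times k$ matrices with orthonormal columns. It can be chosen with at most $(3n)^{kd}$ members. The ranges of these matrices are our candidate subspaces. Every $k$-dimensional subspace can be replaced by a candidate while increasing each distance $\operatorname{dist}(u,M)$ by at most $1/n$.

For each candidate $M$, run the algorithm of Lemma 13(i) on the first $n-1$ examples of a task. Let $p_M$ be the risk of this method. Let $\hat p_M$ be the fraction of training tasks whose last example it misclassifies. Return the candidate $\hat M$ that minimizes $\hat p_M+\operatorname{pen}(M)$, where
$$\operatorname{pen}(M)=2d\dim(M)\ln(3n)/T.$$

Since $T\hat p_M$ is binomial, $\mathbb Ee^{T(p_M/2-\hat p_M)}\le1$. Also $\sum_Me^{-T\operatorname{pen}(M)}\le1$. Jensen's inequality gives
$$\mathbb E\max_M\big(p_M/2-\hat p_M-\operatorname{pen}(M)\big)\le0.$$
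Hence $\mathbb Ep_{\hat M}\le2\min_M(p_M+\operatorname{pen}(M))$, and Lemma 13(i) yields (4). For (5), apply Theorem 1 with $r=\lceil\sqrt{\kappa n}\rceil$. ∎

**Proof of Theorem 5.** Put $\theta_0=(K/n)^{1/(2K-1)}$ and $r=\lceil K\theta_0^{1-K}\rceil\ge K$. Then
$$\theta_0^K\le\frac rn\le2\theta_0^K,\qquad\frac{\theta_0^K}2\le\frac{\theta_0K}r\le\theta_0^K,\qquad\theta_0^{1-K}\frac Kn=\theta_0^K.$$
Theorem 2 with $\theta=\theta_0$ and Lemma 13(i) give $W(K,n)\le C\sqrt K\theta_0^K$. Theorem 1 with dimension $\lceil\sqrt{Kn}\rceil$ and Lemma 13(i) give $W(K,n)\le C\sqrt{K/n}$.

For the lower bound, apply Theorem 3 with $m=2r$ and $\theta=c_1\theta_0/\ln^2(e/\theta_0)$, where $0<c_1\le1$. We have $\ln(e/\theta)\le(3+\ln(1/c_1))\ln(e/\theta_0)$. So a small universal $c_1$ ensures $C_1\theta\ln^2(e/\theta)\le\theta_0/4$, and then
$$\varepsilon_h(\eta)\le4^{-K}\theta_0^K/(2r)\le4^{-K}/(2n).$$

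Consider any subspace method. If $\dim M\le r$, then by (1) its risk is at least
$$\frac{\lambda_r(\eta)}\pi\ge\frac{c\,\theta K}r\ge\frac{c\,\theta_0^K}{\ln^2(e/\theta_0)}.$$
If $\dim M>r$, then by Lemma 13(ii) its risk is at least $c\min\{1,r/n\}\ge c\,\theta_0^K$. It remains to note that $\ln(e/\theta_0)\le1+K^{-1}\ln(n/K)$. ∎

## 5 Conclusion

Nonlinear features can help even when every task is linear and the inputs are Gaussian. They cannot improve the order of a guarantee of the form $\varepsilon+\sqrt{K/n}$, because a subspace always attains it. They can lower the risk from order $\sqrt{K/n}$ to order $K/n$. Three questions remain open.

- *Logarithmic factors.* For $K<\ln n$ the bounds of Theorem 5 need not match up to constants.
- *Weighted linear features.* Theorem 3 covers every linear map of the stated rank. The lower bound of Theorem 5 covers orthogonal projections of any rank. It does not address linear maps of high rank that weight directions unequally.
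- *Other inputs.* Proposition 6 uses very heavy tails. We do not know whether Theorem 1 extends to isotropic log-concave distributions.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33, 1983.
- J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.
- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.
- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.
- R. Bindua, H. Hatami, H. Karimi and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
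- E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48, 2020.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- F. Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889, 2024.
- P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.
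- A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 17, 2016.
- M. McCoy and J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51, 2014.
- R. Schneider. *Convex Cones: Geometry and Probability*. Springer, 2022.
- N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
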